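# The Price of Greed: Exact Worst-Case Accuracy of Guidance Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free guidance of flow and diffusion models replaces the gradient through the whole ODE with a cheaper surrogate. Blasingame and Liu (2025) identified the denoiser gradient as a one-step, *greedy* surrogate and proposed buying accuracy with more solver steps. We determine how much accuracy can be bought for smooth, strongly log-concave targets. First, we compute the exact worst-case angle between the true gradient and the Euler gradient on every time grid. In particular, the greedy gradient never points uphill if and only if the condition number is at most $\kappa_*\approx10.72$. Second, we construct targets in dimension $d$ on which, at typical states, the greedy direction is asymptotically correct while an $N$-step gradient with $1\ll N\ll\sqrt d$ points uphill. Finally, we show that the minimax trade-off between compute and accuracy is all-or-nothing. On states of norm $O(\sqrt d)$, no algorithm improves on discarding the Jacobian until it makes about $d^{1/2}$ deterministic or $d^{1/3}$ randomized queries. Above these thresholds the error vanishes.

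## 1 Introduction

Guided generation steers a pretrained flow model towards samples with a small loss. The ideal steering direction is the gradient of the loss through the remainder of the ODE. Because it is expensive, practical methods differentiate through one denoiser call (Chung et al., 2023), through a few solver steps (Pan et al., 2023), or through nothing at all (He et al., 2024).

Blasingame and Liu (2025), cited below as [BL], place the first two options on a common scale. They show that the denoiser gradient is the gradient of a single Euler step, and they bound the gradient error of an order-$\alpha$ step of length $h$ by $O(h^{\alpha+1})$. These bounds concern a fixed model and a short step, with unspecified constants. They leave open when the greedy gradient is a descent direction, and what extra computation can guarantee.

We answer both questions for strongly log-concave targets with bounded curvature. The flow and its inverse are then Lipschitz with dimension-free constants, so exploding gradients and multimodality play no part.

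> Our key observation is that one part of the state can act as a *clock* that rotates the curvature seen by another part. A log-concave target can therefore show one sequence of Jacobians to the flow and a different sequence to the solver.

**Contributions.** We give a closed formula for the worst-case angular error of every Euler gradient, with matching examples in dimension three (Theorem 5.1). We show that additional steps can turn a correct gradient into a wrong one at typical states (Theorem 5.3). We then find the exact limiting error of the best adaptive algorithm on either side of a query threshold (Theorem 6.1). One consequence is that no Runge–Kutta scheme improves the second-order bound of [BL] uniformly over this class.

## 2 Preliminaries

Consider an affine Gaussian path $X_t=\alpha_tX+\sigma_tZ$, where $X\sim q$ and $Z\sim\mathcal N(0,I)$ are independent. Dividing by $\alpha_t$ gives $X+sZ$ with noise level $s=\sigma_t/\alpha_t$. This rescaling multiplies gradients by a positive scalar and does not change angles.

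Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal Q_d$ be the set of densities $q\propto e^{-V}$ on $\mathbb R^d$ with
$$V\in C^2,\qquad \mu I\preceq\nabla^2V\preceq LI,\qquad \nabla V(0)=0 .$$
The posterior of $X$ given $X+sZ=x$ is $\pi_{s,x}(z)\propto e^{-V(z)-|z-x|^2/2s^2}$. Its mean is the denoiser $D_s(x)$, and $\nabla D_s(x)=\operatorname{Cov}(\pi_{s,x})/s^2$. The flow solves
$$\frac{dx_s}{ds}=u_s(x_s),\qquad u_s(x)=\frac{x-D_s(x)}s .$$
We write $A_s=\nabla u_s$, which is a symmetric matrix.

Guidance is applied at a fixed noise level $S>0$, and $\Phi:x_S\mapsto x_0$ denotes the flow map. Our answers involve
$$K(s)=\frac{1+Ls^2}{1+\mu s^2},\qquad \vartheta(s)=\tfrac14\log K(s),\qquad K=K(S),\qquad \Theta=\vartheta(S).$$
As $S$ grows, $K$ increases from $1$ to $\kappa$. Matrix norms are operator norms. Angles lie in $[0,\pi]$, and an angle with the zero vector is taken to be $\pi$.

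## 3 An overview of guidance gradients

Let the unit vector $v$ be the gradient of the loss in data space. Like [BL], we apply the different Jacobians to the same $v$. For a linear loss $\langle v,\cdot\rangle$ this involves no approximation.

### 3.1 The end-to-end gradient

The true gradient at $x=x_S$ is $g=\nabla\Phi(x)^\top v$. It equals $w(S)$, where $w$ solves the adjoint equation
$$w'(s)=-A_s(x_s)\,w(s),\qquad w(0)=v. \tag{1}$$

### 3.2 Surrogate gradients

On a grid $\mathbf s=(0=s_0<\dots<s_N=S)$, the Euler scheme is
$$x^N=x,\qquad x^{j-1}=x^j-(s_j-s_{j-1})\,u_{s_j}(x^j).$$
This is DDIM. It agrees with the exponential Euler scheme of [BL], and with ordinary Euler in $t$ for the schedule $(\alpha_t,\sigma_t)=(t,1-t)$. Backpropagation gives the *Euler gradient*
$$g^{\mathbf s}=M_N\cdots M_1v,\qquad M_j=I-(s_j-s_{j-1})A_{s_j}(x^j).$$
The case $N=1$ is the *greedy gradient* $g^{\rm gr}=\nabla D_S(x)v$. The *Jacobian-free gradient* is $v$ itself.

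We say that a surrogate $\hat g$ *points uphill* if $\langle\hat g,g\rangle<0$. A small update along $-\hat g$ then increases the loss of the generated sample.

> **Problem statement.** For a given surrogate $\hat g$, find the supremum of $\angle(\hat g,g)$ over $q\in\mathcal Q_d$, $x$ and $v$. Then find the best surrogate that uses $N$ model evaluations.

## 4 A geometric perspective on guidance

Classical covariance inequalities give
$$\frac{\mu s}{1+\mu s^2}\,I\preceq A_s(x)\preceq\frac{Ls}{1+Ls^2}\,I. \tag{2}$$
This interval has half-width $\vartheta'(s)$. Denote its midpoint by $\bar a(s)$. A multiple of the identity does not turn a vector, so the solution of (1) turns at speed at most $\vartheta'(s)$.

Attaining this speed is the harder part, since the matrices $A_s$ at all noise levels come from one density. Put $\lambda=(L+\mu)/2$ and $\Delta=(L-\mu)/2$. Let $F_\phi$ be the reflection of $\mathbb R^2$ in the line at angle $\phi$. For the planar Gaussian with precision $\lambda I-\Delta F_\phi$, the matrix $A_s$ equals
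$$G_s(\phi)=\bar a(s)I-\vartheta'(s)F_\phi ,$$
which attains both ends of (2). We let the orientation $\phi$ depend on the remaining coordinates, so that the target resembles a twisted ribbon.

Write $x=(\xi,y)\in\mathbb R^2\times\mathbb R^n$ with $n=d-2$. A *clock potential* is a smooth $W:\mathbb R^n\to\mathbb R$ with $\nabla W(0)=0$ and $\|\nabla^2W-\lambda I\|\le\Delta/2$. A superscript $W$ refers to the target proportional to $e^{-W}$. Superscripts $\xi$ and $y$ denote components.

**Proposition 4.1 (Twisted ribbons).** *For all $\varepsilon,B>0$ there are $\zeta,C_*>0$ and a smooth $P:\mathbb R^2\times\mathbb R\to\mathbb R$, bounded together with its derivatives, such that the following holds for every $n$. Let $W$ be a clock potential, and let $\varphi:\mathbb R^n\to\mathbb R$ be smooth with $|\nabla\varphi|,\|\nabla^2\varphi\|\le\zeta$. Then*
$$V(\xi,y)=\tfrac\lambda2|\xi|^2+P(\xi,\varphi(y))+W(y)$$
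*defines a target in $\mathcal Q_{n+2}$. Moreover, for $0<s\le S$:*

*(a) The $y$-marginal of the target is proportional to $e^{-W}$, and $u_s(0,y)=(0,u_s^W(y))$.*

*(b) $|D_s^\xi(\xi,y)|\le|\xi|$ and $|u_s^y(\xi,y)-u_s^W(y)|\le C_*$.*

*(c) If $|\xi|\le B$, $\phi\in\mathbb R$ and $\mathbb E|\varphi(Y)-\phi|\le\zeta$ for $Y\sim\pi^W_{s,y}$, then*
$$\|A_s(\xi,y)-G_s(\phi)\oplus A_s^W(y)\|\le\varepsilon .$$

> **Key insight 1.** The orientation of the Jacobian is set by the posterior of the clock $Y$. States with well-separated clock posteriors can be given unrelated orientations.

The proofs for this section are in Appendix B.

## 5 How bad can greed be?

In the worst case, the flow turns $v$ as far as it can in one direction while every solver step turns it as far as it can in the other. The proofs for this section are in Appendix C.

**Theorem 5.1 (Exact worst-case angles).** *Let $d\ge3$. For any grid $\mathbf s$, set*
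$$k_j=\frac{K(s_j)}{K(\sqrt{s_js_{j-1}})},\qquad \beta_j=\arcsin\frac{k_j-1}{k_j+1}.$$
*With suprema over $q\in\mathcal Q_d$, $x\in\mathbb R^d$ and unit vectors $v$,*
$$\sup\angle(v,g)=\min\{\pi,\Theta\},\qquad \sup\angle(g^{\mathbf s},g)=\min\Big\{\pi,\ \Theta+\sum_{j=1}^N\beta_j\Big\}.$$

*Proof sketch.* The upper bounds follow from (2). For the lower bounds, we start far along the axis of a ribbon. The flow sweeps a continuum of clock readings, while the solver sees only $N$ distinct ones. We choose the orientations at those $N$ readings separately.

**Corollary 5.2 (Critical condition numbers).** *For $d\ge3$, the worst-case angles are as follows, capped at $\pi$.*

| Surrogate | Worst-case angle | Exceeds $\pi/2$ exactly when |
|---|---|---|
| Jacobian-free | $\frac14\log K$ | $K>e^{2\pi}\approx535.5$ |
| Greedy | $\frac14\log K+\arcsin\frac{K-1}{K+1}$ | $K>\kappa_*\approx10.72$ |
| Euler, limit as the mesh tends to $0$ | $\frac12\log K$ | $K>e^{\pi}\approx23.14$ |

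*Here $\kappa_*$ is the unique solution of $\log\kappa_*=8\arctan(\kappa_*^{-1/2})$. The greedy gradient never points uphill, for any target, state, linear loss or noise level, if and only if $\kappa\le\kappa_*$.*

**Remark.** As $S\to0$, the greedy angle is $\frac34(L-\mu)S^2+O(S^4)$, three times the Jacobian-free angle to leading order. In the last row, the supremum is taken before the limit. For a fixed target and state, Euler gradients do converge.

### 5.1 More steps can hurt at typical states

The extremal states above are rare under the target that they expose. In high dimension we can use the radius $|y|$ as the clock instead. The exact flow stays on the typical sphere, but Euler iterates drift inside it by a distance of order $\sqrt d/N$.

**Theorem 5.3 (Reversal at typical states).** *Let $d\to\infty$, use the uniform grid with $N=N_d$ steps, and draw $x=X+SZ$ with $X\sim q_d$.*

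*(i) If $N\to\infty$ and $N=o(\sqrt d)$, there are targets $q_d\in\mathcal Q_d$ such that, for $v$ the first coordinate vector,*
$$\angle(g^{\rm gr},g)\to0\qquad\text{and}\qquad\angle(g^{\mathbf s},g)\to\min\{\pi,\Theta\}\qquad\text{in probability.}$$

*(ii) If $N/\sqrt d\to\infty$, then $\angle(g^{\mathbf s},g)\to0$ in probability for all $q_d\in\mathcal Q_d$ and all unit vectors $v_d$.*

Thus, for $K>e^{2\pi}$, a many-step gradient can point uphill with probability tending to one while the one-step direction is asymptotically exact.

## 6 Beyond fixed solvers

Could a higher-order, adaptive or randomized method do better? We now allow any algorithm. It knows $x,v,\mu,L,S$ and makes at most $N$ adaptive queries $(s,x')\in(0,\infty)\times\mathbb R^d$. A *$\delta$-accurate oracle* returns $D_s(x')$ and the whole matrix $\nabla D_s(x')$, each with error at most $\delta\min\{1,s\}$.

Let $\mathcal E^{\det}$ be the infimum, over deterministic algorithms, of the worst angle between the output and $g$. The worst case ranges over $q\in\mathcal Q_d$, all $\delta$-accurate oracles, all $|x|\le R$ and all unit $v$. Define $\mathcal E^{\rm ran}$ in the same way for randomized algorithms, using the expected angle.

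**Theorem 6.1 (All or nothing).** *Let $R\to\infty$ and $\delta\downarrow0$, with $N\ge1$, $d\ge4$ and $d=O(R^2)$. If $K\le e^{2\pi}$, then*
$$\mathcal E^{\det}\to\begin{cases}\Theta&\text{if }N\sqrt{\log(1/\delta)}=o(R),\\ 0&\text{if }N/R\to\infty,\end{cases}$$
$$\mathcal E^{\rm ran}\to\begin{cases}\Theta&\text{if }N=o(R^{2/3})\text{ and }\log(1/\delta)\le R^{2/3},\\ 0&\text{if }N/R^{2/3}\to\infty.\end{cases}$$
*If $K>e^{2\pi}$, the zero limits still hold, and the limit inferior in the other two cases is at least $\pi/2$.*

Typical states have norm of order $\sqrt d$. For such $R$ and polynomially small $\delta$, the deterministic threshold is $d^{1/2}$ up to a factor $\sqrt{\log d}$. The randomized threshold is $d^{1/3}$, with no logarithmic gap.

> **Key insight 2.** The angle $\Theta$ is achieved by returning $v$ without making any query. Below the threshold, model evaluations do not improve even the constant in the worst-case error.

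*Proof sketch.* A query reveals only a short stretch of the ribbon. Against a deterministic algorithm, we twist the unseen stretches in either direction. Against a randomized algorithm, many small hidden kicks push the trajectory to one of two sides, and the two sides twist in opposite directions. The full proof is in Appendix D.

**Corollary 6.2 (An order barrier).** *Let $d\ge4$ and $(\alpha_t,\sigma_t)=(t,1-t)$. Let $\Phi_{t,1}$ be the flow from $t$ to $1$, and let $\widehat\Phi_{t,1}$ consist of a fixed number of steps of any explicit Runge–Kutta scheme with nodes in $[0,1]$. With exact evaluations, as $t\to1$,*
$$\sup_{q\in\mathcal Q_d,\ x}\|\nabla\Phi_{t,1}(x)-\nabla\widehat\Phi_{t,1}(x)\|\ge\Big(\frac{L-\mu}4-o(1)\Big)(1-t)^2 .$$

Hence, for $\alpha\ge2$, the constant in the $O(h^{\alpha+1})$ bound of [BL, Theorem 6.1] cannot depend on $\mu,L,d$ alone.

## 7 Conclusion

For smooth, strongly log-concave targets, the flow can turn a gradient by $\frac14\log K$ and no further. Euler surrogates add an explicit error of their own, and an error of size $\frac14\log K$ can occur at typical states. Improving on the Jacobian-free guarantee requires a number of evaluations that grows polynomially with the dimension. A uniform justification of few-step gradients therefore needs assumptions beyond curvature bounds.

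## Organization of the appendix

Appendix A discusses earlier work. Appendices B, C and D prove the results of Sections 4, 5 and 6, and Appendix E states the limitations. Unless noted otherwise, $C$ and $c$ are positive constants that depend only on $\mu,L,S$.

## A Related works

**Guidance gradients.** The closest work is [BL], which builds on the Jacobian formulas of Ben-Hamu et al. (2024). Huang et al. (2026) derive the flow-map gradient from optimal control and recover the denoiser gradient as its one-step approximation. They call the flow-map gradient "greedy"; we follow the terminology of [BL]. Jacobian-free guidance is studied by He et al. (2024) and Ghorbel et al. (2026). We know of no earlier sharp angle or minimax result for these surrogates.

**Heat flow transport.** Our $\Phi$ is a finite-time version of the map of Kim and Milman (2012). Bounds like (2) underlie its Lipschitz theory (Mikulincer and Shenfeld, 2023). Tanana (2017) and Lavenant and Santambrogio (2022) showed that such maps need not be optimal transport maps. Theorem 5.1 determines how far their Jacobians can turn a vector on $\mathcal Q_d$.

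**Products of positive matrices.** The angle $\arcsin\frac{k-1}{k+1}$ is the geometric form of the Kantorovich inequality (see Gustafson, 1968). That products of positive matrices can rotate is also classical (Ballantine, 1968; Abdelgalil and Georgiou, 2025). Our contribution is to realize the extremal products with the exact denoisers of one log-concave density.

**Query complexity.** Xun and Price (2026) prove a $\widetilde\Omega(\sqrt d)$ lower bound for sampling, using multimodal targets and scores that are accurate on average. They also review the $\sqrt d$ barriers caused by discretization bias on Gaussians, an effect that Theorem 5.3 exploits. Our targets are log-concave, and our oracles are accurate at every point.

Hiding randomly signed bumps is a standard technique, going back to Bakhvalov, and Heinrich and Milla (2008) determined the randomized complexity of general initial value problems. Our randomized upper bound uses the known randomized midpoint scheme (Kruse and Wu, 2017), which also gives the exponent $1/3$ in Shen and Lee (2019). The new parts of Theorem 6.1 are the lower bounds within the class of log-concave denoisers and their exact constant.

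## B A geometric perspective

### B.1 Standard estimates

Let $Z$ have density proportional to $e^{-F}$ on $\mathbb R^k$, where $\nu I\preceq\nabla^2F\preceq\nu'I$, $\nu>0$, and $F$ has minimizer $z^*$. Then
$$\operatorname{Var}f(Z)\le\nu^{-1}\mathbb E|\nabla f(Z)|^2,\qquad \operatorname{Cov}Z\succeq\nu'^{-1}I,\qquad \mathbb E|Z-z^*|^2\le k/\nu. \tag{3}$$
The first inequality follows from Brascamp and Lieb (1976). The second follows from the Cramér–Rao inequality $\operatorname{Cov}Z\succeq(\mathbb E\nabla^2F(Z))^{-1}$. The third follows from $\mathbb E\langle\nabla F(Z),Z-z^*\rangle=k$.

**Lemma B.1 (Regularity).** *For $q\in\mathcal Q_d$, (2) holds and $|u_s(x)|\le Cs(|x|+\sqrt d)$. For each $s_*>0$ there is $C'=C'(\mu,L,S,s_*)$ such that, for $s\in[s_*,S]$,*
$$\|A_s(x)-A_s(x')\|\le C'|x-x'|,\qquad |\partial_su_s(x)|+\|\partial_sA_s(x)\|\le C'(|x|+\sqrt d).$$

*Proof.* Let $X\sim\pi_{s,x}$. Applying (3) with $\nu=\mu+s^{-2}$ and $\nu'=L+s^{-2}$ gives (2). The posterior mode satisfies $z^*+s^2\nabla V(z^*)=x$, so $|z^*|\le|x|$. Hence $\mathbb E|X|^2\le C(|x|^2+d)$. Integration by parts gives $u_s(x)=s\,\mathbb E\nabla V(X)$, which bounds $u_s$.

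Differentiating a posterior expectation takes a covariance with $\Lambda$, where $\Lambda=\langle e',X\rangle/s^2$ for a unit spatial direction $e'$, and $\Lambda=|X-x|^2/s^3$ for the variable $s$. By (3), the standard deviation of $\Lambda$ is at most $C'$ in the first case and $C'(|x|+\sqrt d)$ in the second.

For a unit vector $e$, put $X_e=\langle e,X-D_s(x)\rangle$. The derivatives of the mean and variance of $\langle e,X\rangle$ are $\operatorname{Cov}(X_e,\Lambda)$ and $\operatorname{Cov}(X_e^2,\Lambda)$. By (3), $\operatorname{Var}X_e\le1/\mu$ and $\operatorname{Var}X_e^2\le4/\mu^2$. Cauchy–Schwarz completes the proof. ∎

In particular, $u_s$ and $A_s$ extend continuously by zero to $s=0$, and $\|A_s\|\le Ls$. Thus $\Phi$ is well defined and $C^1$, and (1) is valid.

For a measurable matrix function $A$ on $[0,S]$, let $w[A]$ be the value at $S$ of the solution of $w'=-Aw$, $w(0)=v$. If $\|A\|,\|\hat A\|\le LS+1$, Grönwall's inequality gives
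$$|w[A]|\ge c,\qquad |w[A]-w[\hat A]|\le C\int_0^S\|A-\hat A\|\,ds. \tag{4}$$
If $A$ equals $A^j$ on $((j-1)h,jh]$, with $h=S/N$, then telescoping the bound $\|e^{-hA^j}-(I-hA^j)\|\le Ch^2$ gives
$$|(I-hA^N)\cdots(I-hA^1)v-w[A]|\le Ch. \tag{5}$$
These estimates also control angles, because $\angle(a,b)\le\pi|a-b|/|a|$.

### B.2 Proof of Proposition 4.1

**Construction.** Let $\eta\in(0,1/2]$. Choose a smooth, radial, compactly supported $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $|\xi|\le1/\eta$ and satisfies
$$2|\xi||\nabla\chi|+\tfrac12|\xi|^2\|\nabla^2\chi\|\le\eta.$$
For example, take $\chi(\xi)=\chi_0(T^{-1}\log(\eta|\xi|))$ with $T$ large, where $\chi_0$ is a smooth cutoff equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set
$$P(\xi,\phi)=-\tfrac12(1-\eta)\Delta\,\chi(\xi)\,\xi^\top F_\phi\xi .$$
This function is compactly supported in $\xi$ and periodic in $\phi$, so it and its derivatives are bounded.

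The product rule gives $\|\nabla_\xi^2P\|\le(1-\eta^2)\Delta$. Hence $\nabla^2V-\lambda I$ is the sum of the block matrix $\nabla_\xi^2P\oplus(\nabla^2W-\lambda I)$, of norm at most $(1-\eta^2)\Delta$, and terms containing derivatives of $\varphi$. Those terms have norm at most $C_\eta\zeta$ for $\zeta\le1$, with $C_\eta$ independent of $n$. Also $\nabla V(0)=0$. So the target is in $\mathcal Q_{n+2}$ once $\zeta$ is small in terms of $\eta$.

**Part (a).** Changing $\phi$ rotates $P(\cdot,\phi)$. Therefore $\int e^{-b|\xi|^2-P(\xi,\phi)}d\xi$ does not depend on $\phi$, for any $b>0$. Taking $b=\lambda/2$ identifies the marginal. Taking $b=(\lambda+s^{-2})/2$ shows that the $y$-marginal of $\pi_{s,(0,y)}$ is $\pi^W_{s,y}$. This posterior is even in $\xi$, so its $\xi$-mean vanishes.

**Part (b).** By (2), $D_s$ is $1$-Lipschitz. Since $D_s^\xi(0,y)=0$, the first bound follows.

Let $\Gamma$ be the posterior at $(s,(\xi,y))$ with $P$ omitted. It is the product of a planar Gaussian and $\pi^W_{s,y}$. Write its variable as $Z=(\Xi,Y)$. The true posterior is $\rho\Gamma$, where
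$$\rho=\frac{e^{-P(\Xi,\varphi(Y))}}{\mathbb E_\Gamma e^{-P(\Xi,\varphi(Y))}}\le C_*:=e^{2\|P\|_\infty}.$$
For a unit vector $e$, put $Z_e=\langle e,Z-\mathbb E_\Gamma Z\rangle/s$. By (3), $\mathbb E_\Gamma Z_e^2\le1$ and $\mathbb E_\Gamma Z_e^4\le5$. Thus $|\mathbb E_\Gamma\rho Z_e|\le C_*$, which gives the second bound.

**Part (c).** If $s\le\varepsilon/L$, both matrices lie between $0$ and $\varepsilon I$, and the claim holds. Suppose $s>\varepsilon/L$.

Define $\rho_0$ like $\rho$, with $\phi$ in place of $\varphi(Y)$. Since $P$ is bounded and Lipschitz, $\mathbb E_\Gamma|\rho-\rho_0|^2\le C_\eta\zeta$. By Cauchy–Schwarz, the first two moments of $Z_e$ under $\rho\Gamma$ and $\rho_0\Gamma$ differ by at most $C_\eta\sqrt\zeta$. So the two covariance matrices differ by at most $C_\eta s^2\sqrt\zeta$ in operator norm.

Under $\rho_0\Gamma$, the variables $\Xi$ and $Y$ are independent, $Y\sim\pi^W_{s,y}$, and $\Xi$ has unnormalized density
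$$\exp\big(-\tfrac\lambda2|z|^2-P(z,\phi)-|z-\xi|^2/2s^2\big).$$
This is at most $e^{-\mu|z|^2/2}$. As $\eta\to0$, it converges locally uniformly to the unnormalized posterior of the Gaussian with precision $\lambda I-\Delta F_\phi$. The convergence is uniform in $\phi$, $|\xi|\le B$ and $s\in[\varepsilon/L,S]$, and the normalizing constants are bounded below on this range. So the covariances converge uniformly too.

Since $A_s=I/s-\operatorname{Cov}(\pi_{s,x})/s^3$, choosing first $\eta$ and then $\zeta$ small proves (c). ∎

### B.3 Steering the adjoint

Write $\mathbf e(\psi)=(\cos\psi,\sin\psi,0,\dots,0)$. For $|p|\le1$, define
$$\phi_p(s)=p\,\vartheta(s)+\tfrac12\arcsin p .$$
Note that $\phi_{-p}=-\phi_p$ and $\phi_0=0$.

**Lemma B.2 (Steering).** *Let $v=\mathbf e(0)$ and $\|A\|\le LS$. Suppose that, outside a set of times of measure at most $2\varepsilon$, $A(s)$ is within $2\varepsilon$ of a block-diagonal matrix with first block $G_s(\phi_p(s))$. Then $\angle(w[A],\mathbf e(p\Theta))\le C\varepsilon$.*

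*Proof.* Let $\hat A(s)$ be the direct sum of $G_s(\phi_p(s))$ and the $yy$-block of $A(s)$. Then $\int\|A-\hat A\|\le C\varepsilon$. The solution for $\hat A$ stays in the $\xi$-plane. Since $F_\phi$ maps polar angle $\psi$ to $2\phi-\psi$, the polar angle of this solution obeys
$$\psi'=\vartheta'(s)\sin(2\phi_p(s)-2\psi),\qquad\psi(0)=0.$$
The unique solution is $\psi=p\vartheta$. Now apply (4). ∎

## C Worst-case and typical angles

In this appendix the clock is $W=\frac\lambda2|y|^2$, for which
$$\pi^W_{s,y}=\mathcal N\Big(\frac y{1+\lambda s^2},\frac{s^2}{1+\lambda s^2}I\Big).$$
Its flow and Euler iterates are
$$y_s=y_S\sqrt{\frac{1+\lambda s^2}{1+\lambda S^2}},\qquad y^{j-1}=\frac{1+\lambda s_js_{j-1}}{1+\lambda s_j^2}\,y^j. \tag{6}$$

By the *axial input* we mean $v=\mathbf e(0)$, $\xi=0$ and $y=(R,0,\dots,0)$. By Proposition 4.1(a), the flow and Euler iterates of a ribbon started there keep $\xi=0$ and follow (6). Along the flow, the clock coordinate $Y_1$ has posterior variance at most $1/\lambda$ and posterior mean $Rm(s)$, where
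$$m(s)=\big[(1+\lambda s^2)(1+\lambda S^2)\big]^{-1/2}.$$
Both $m$ and $\phi_p$ are smooth functions of $s^2$, and $m$ has nonzero derivative in that variable. We can therefore fix $f_p\in C_c^\infty(\mathbb R)$ with $f_p(m(s))=\phi_p(s)$ on $[0,S]$.

### C.1 Proof of Theorem 5.1

**Upper bounds.** For the solution of (1), put $e=w/|w|$. By (2),
$$|e'|=|(I-ee^\top)(A_s-\bar a(s)I)e|\le\vartheta'(s).$$
Hence $\angle(v,g)\le\Theta$.

Also by (2), the spectrum of $M_j$ lies in
$$\Big[\frac{1+Ls_js_{j-1}}{1+Ls_j^2},\ \frac{1+\mu s_js_{j-1}}{1+\mu s_j^2}\Big],$$
whose endpoints have ratio $k_j$. So $M_j$ is a positive multiple of $I+H$ with $\|H\|\le\sin\beta_j$, and it turns any vector by at most $\beta_j$. The triangle inequality on the sphere gives the second upper bound.

**Lower bounds.** Choose $p\in[0,1]$ and $\beta_j'\in[0,\beta_j]$ with
$$p\Theta+\sum_j\beta_j'=\min\Big\{\pi,\Theta+\sum_j\beta_j\Big\}.$$
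The matrix $I-(s_j-s_{j-1})G_{s_j}(\phi)$ is a positive multiple of $I+\sin\beta_j\,F_\phi$. As $\phi$ varies, $F_\phi w$ covers the circle of radius $|w|$. So this matrix can turn a given $w$ by any signed angle in $[-\beta_j,\beta_j]$. Starting from $\mathbf e(0)$, choose $\phi^1,\dots,\phi^N$ successively so that the $j$th matrix turns the current vector by $-\beta_j'$.

Use the axial input. At the $j$th Euler iterate, $Y_1$ has posterior mean $Rm_j$, with $m_j>0$ independent of $R$. By (6),
$$\frac{m_{j-1}}{m_j}=\frac{1+\lambda s_js_{j-1}}{1+\lambda s_{j-1}^2}>1\qquad(2\le j\le N),$$
so $m_1,\dots,m_N$ are distinct.

Fix $\varepsilon>0$ and apply Proposition 4.1 with $B=1$. Modify $f_p$ near the points $m_j$ to obtain $f\in C_c^\infty$ with $f(m_j)=\phi^j$. Since $m$ is injective, we can keep $f(m(s))=\phi_p(s)$ outside a set of times of measure $\varepsilon$. Put $\varphi(y)=f(y_1/R)$.

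For large $R$, the derivatives of $\varphi$ are at most $\zeta$, and at every state
$$\mathbb E|\varphi(Y)-\varphi(\mathbb EY)|\le\frac{\|f'\|_\infty}{R\sqrt\lambda}\le\zeta.$$
Proposition 4.1(c) and Lemma B.2 give $\angle(g,\mathbf e(p\Theta))\le C\varepsilon$. Applying (c) at the Euler iterates shows that $g^{\mathbf s}$ is within $O(\varepsilon)$ of a fixed positive multiple of $\mathbf e(-\sum_j\beta_j')$. Letting $\varepsilon\to0$ proves the Euler formula.

For the Jacobian-free formula, take $f=f_p$ with $p\Theta=\min\{\pi,\Theta\}$. ∎

### C.2 Proof of Corollary 5.2

For $N=1$ we have $k_1=K$. The identity $\arcsin\frac{K-1}{K+1}=\frac\pi2-2\arctan K^{-1/2}$ gives the equation for $\kappa_*$. The angle increases with $K$, and $K\uparrow\kappa$ as $S\to\infty$. This proves the claims about the greedy gradient.

For fine grids, $\beta_j=\arcsin\tanh(\frac12\log k_j)$ gives
$$\beta_j=2\vartheta'(s_j)\big(s_j-\sqrt{s_js_{j-1}}\big)+O\big((s_j-s_{j-1})^2\big).$$
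Moreover,
$$2\big(s_j-\sqrt{s_js_{j-1}}\big)=(s_j-s_{j-1})+\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big)^2 .$$
The last terms sum to at most $\sqrt{S\cdot\text{mesh}}$. Hence $\sum_j\beta_j\to\int_0^S\vartheta'=\Theta$. ∎

### C.3 Proof of Theorem 5.3

For part (ii), (3) gives $\mathbb E|x|^2\le Cd$. The claim follows from Markov's inequality and the deterministic bound (10) below, with $\delta=0$ and $R$ a large multiple of $\sqrt d$.

For part (i), put $h=S/N$, so that $h\to0$ and $h\sqrt n\to\infty$. Fix a small $\varepsilon>0$, and choose $p$ with $p\Theta=\min\{\pi,\Theta\}$. Apply Proposition 4.1 with $B^2=(2/\mu+2S^2)/\varepsilon$.

**The target.** Define
$$T(y)=\frac{1-\lambda|y|^2/n}h,\qquad \tilde m(s)=\frac1{1+\lambda s^2}\int_s^S\frac{\lambda\,dt}{(1+\lambda t^2)^2}.$$
Then $\tilde m'<0$ on $[0,S]$ and $\tilde m(S)=0$. So there is $f\in C_c^\infty$ with $f(0)=0$ and $f(\tilde m(s))=\phi_p(s)$ on $[0,S-\varepsilon]$. Put $\varphi=f\circ T$.

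On the support of $\varphi$ we have $|y|=O(\sqrt n)$. There, $|\nabla T|=O(1/(h\sqrt n))$ and $\|\nabla^2T\|=O(1/(hn))$. Both tend to zero, so $\varphi$ is admissible for large $d$.

**Typical states.** The target is even in $\xi$, so (3) gives $\mathbb E|\xi|^2\le2/\mu+2S^2$ for the random state $x=(\xi,y)$. By Proposition 4.1(a), $y\sim\mathcal N(0,(\lambda^{-1}+S^2)I)$. Thus, with probability at least $1-\varepsilon-o(1)$,
$$|\xi|\le B,\qquad \big|\lambda|y|^2/n-(1+\lambda S^2)\big|\le h^{1/2}n^{-1/4}=o(h).$$
We work on this event. All the estimates below are uniform on it.

By Proposition 4.1(b), $|\xi|$ does not increase as the flow or the Euler scheme moves towards $s=0$. Their $y$-components stay within $C_*S$ of (6), because the linear maps in (6) are contractions. This discrepancy changes $|y|^2/n$ by $O(n^{-1/2})=o(h)$. Consequently, at noise level $s$,
$$\lambda|y|^2/n=(1+\lambda s^2)\,b+o(h).$$
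Here $b=1$ along the flow. At the $j$th Euler iterate, (6) gives
$$b=\prod_{i>j}\Big(1-\frac{\lambda h^2}{(1+\lambda s_i^2)(1+\lambda s_{i-1}^2)}\Big)=1-h\int_{s_j}^S\frac{\lambda\,dt}{(1+\lambda t^2)^2}+O(h^2).$$

**Reading the clock.** For $Y\sim\pi^W_{s,y}$, the variable $\lambda|Y|^2/n$ has mean $\frac{b+\lambda s^2}{1+\lambda s^2}+o(h)$ and standard deviation $O(n^{-1/2})=o(h)$. Therefore
$$\mathbb E\Big|T(Y)-\frac{1-b}{h(1+\lambda s^2)}\Big|\to0 .$$
The clock thus reads $0$ along the entire flow, and it reads $\tilde m(s_j)$ at the $j$th Euler iterate.

Along the flow, Proposition 4.1(c) applies with $\phi=0$. Lemma B.2 gives $\angle(g,\mathbf e(0))\le C\varepsilon$. Also, $g^{\rm gr}=(I-SA_S(x))v$ is within $S\varepsilon$ of $\mathbf e(0)/(1+\mu S^2)$.

At the Euler iterates with $s_j\le S-\varepsilon$, (c) applies with $\phi=\phi_p(s_j)$. Apply Lemma B.2 and (5) to the step function with values $A_{s_j}(x^j)$. This gives $\angle(g^{\mathbf s},\mathbf e(p\Theta))\le C\varepsilon$ for large $d$.

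Letting $\varepsilon\to0$ sufficiently slowly with $d$ proves (i). ∎

## D Beyond fixed solvers

Returning $v$ achieves angle at most $\Theta$. It remains to prove the two lower bounds and the two zero limits in Theorem 6.1. For the lower bounds we use the axial input and fix $p$ with $p\Theta=\min\{\Theta,\pi/2\}$. Every output $\hat g$ then satisfies
$$\angle(\hat g,\mathbf e(p\Theta))+\angle(\hat g,\mathbf e(-p\Theta))\ge2p\Theta. \tag{7}$$
We also fix a small $\varepsilon\le S/2$ and apply Proposition 4.1 with $B=1$.

### D.1 Queries are local

**Lemma D.1 (A local oracle).** *There is $C_0=C_0(\mu,L)$ with the following property. Let $\delta\le1/2$ and $r\ge C_0\sqrt{\log(1/\delta)}$. Consider targets in $\mathcal Q_d$ with $V=\frac\lambda2|\cdot|^2+\Psi$, where $\Psi$ depends only on $(\xi,y_1,y_2)$ and $|\nabla\Psi|\le\lambda r$. These targets have $\delta$-accurate oracles whose answer at $(s,(\xi',y'))$ depends on $\Psi$ only through its restriction to the slab*
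$$\big|y_1-y_1'/(1+\lambda s^2)\big|\le3r .$$

*Proof.* The coordinates after the fourth are independent Gaussians, and we answer exactly in them. So assume $d=4$.

The posterior mode $z^*$ at $(s,x')$ is the unique solution of $(1+\lambda s^2)z+s^2\nabla\Psi(z)=x'$. It lies within $r$ of $x'/(1+\lambda s^2)$, so it is determined by the restriction of $\Psi$ to the slab. Condition the posterior on the ball of radius $r$ about $z^*$, which lies in the slab. The oracle returns the conditional mean and $s^{-2}$ times the conditional covariance.

Put $\nu=\mu+s^{-2}$. Under the full posterior, $\sqrt\nu(X-z^*)$ has a potential between $|z|^2/2$ and $\kappa|z|^2/2$, and hence density at most $Ce^{-|z|^2/2}$. For large $C_0$, the conditioning changes its mean and covariance by at most $Ce^{-\nu r^2/4}$. Since $r\ge1$, both oracle errors are at most
$$Ce^{-\mu r^2/4}e^{-1/(4s^2)}\le\delta\min\{1,s\}. \qquad∎$$

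### D.2 The deterministic lower bound

Take the Gaussian clock and $r=C_0\sqrt{\log(1/\delta)}$. Then $r\to\infty$ and $Nr=o(R)$. Since $P$ has bounded derivatives, Lemma D.1 eventually applies to all the ribbons below.

Run the algorithm on the ribbon with $\varphi=0$, using the local oracle. Its queries determine at most $N$ slab centres. Mollify, at scale $r$, the indicator of the set of points farther than $5r$ from every centre. The resulting function $\chi_1:\mathbb R\to[0,1]$ vanishes within $4r$ of the centres, equals $1$ beyond $6r$, and has first two derivatives $O(1/r)$. Put
$$\varphi_\pm(y)=\pm\chi_1(y_1)f_p(y_1/R).$$
The derivatives of $\varphi_\pm$ tend to zero, so both are admissible. Both vanish on every queried slab. By induction on the queries, the algorithm receives the same answers on both targets and returns the same output.

Along the flow, $\mathbb E|\varphi_\pm(Y)-\varphi_\pm(\mathbb EY)|\to0$ uniformly. Also $\varphi_\pm(\mathbb EY)=\phi_{\pm p}(s)$ unless $Rm(s)$ is within $6r$ of a centre. Since $|m'|$ is bounded below on $[\varepsilon,S]$, these exceptional times have measure at most $\varepsilon+O(Nr/R)$, which is eventually at most $2\varepsilon$.

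By Proposition 4.1(c) and Lemma B.2, the two true gradients are within angle $C\varepsilon$ of $\mathbf e(\pm p\Theta)$. By (7), the error on one of the targets is at least $p\Theta-C\varepsilon$. Let $\varepsilon\to0$. ∎

### D.3 The randomized lower bound

**Step 1: a random clock.** Since $N=o(R^{2/3})$, we can choose $\ell$ with
$$\ell/R^{1/3}\to\infty,\qquad N\ell/R\to0 .$$
Let $J=[S-\varepsilon,S]$, and let $\mathcal I$ be the set of integers $i$ with $[i\ell,(i+1)\ell]\subset Rm(J)$. We call $[i\ell,(i+1)\ell)$ cell $i$, and we let $J_i$ be the set of times at which $Rm(s)$ lies in it. Since $|m'|\asymp1$ on $J$,
$$|\mathcal I|\asymp\varepsilon R/\ell,\qquad |J_i|\asymp\ell/R .$$

Fix a smooth $b:\mathbb R\to[0,1]$ supported in $[0.2,0.8]$ and equal to $1$ on $[0.3,0.7]$. For independent uniform signs $\omega_i$, set
$$W(y)=\tfrac\lambda2|y|^2-a\ell^2\sum_{i\in\mathcal I}\omega_i\,b(y_1/\ell-i)\tanh(y_2/\ell).$$
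The perturbation vanishes near the origin, has gradient at most $Ca\ell$, and has Hessian at most $Ca$. For a small constant $a=a(\mu,L,S)>0$, $W$ is a clock potential. By Proposition 4.1(a), the ribbon's trajectory is $(0,y_s)$, where $y_s$ follows $u^W$. The coordinates after $y_2$ stay zero, and we omit them.

**Step 2: replacing means by modes.** Let $z_s(y)$ be the mode of $\pi^W_{s,y}$, that is, the unique solution of
$$z+s^2\nabla W(z)=y. \tag{8}$$
It is $1$-Lipschitz in $y$. Put $\tilde u_s(y)=(y-z_s(y))/s=s\nabla W(z_s(y))$. This field is $Ls$-Lipschitz, and $|\tilde u_s-u_s^W|\le\sqrt2$ by (3).

Let $\tilde y_s$ follow $\tilde u$ from $\tilde y_S=(R,0)$. Grönwall's inequality gives $|y_s-\tilde y_s|\le C$, and hence
$$\mathbb E|Y-z_s(\tilde y_s)|\le C\qquad\text{for }Y\sim\pi^W_{s,y_s}.$$
Equation (8) also gives $z_s(y)=y/(1+\lambda s^2)+O(a\ell s^2)$. Compare with (6). For any curve $y(s)$ with $y_1(S)=R$ and $y_1'=\tilde u_{s,1}(y)$, we obtain
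$$|z_{s,1}(y(s))-Rm(s)|\le Ca\ell\le\ell/10, \tag{9}$$
after decreasing $a$ if necessary. Along such a curve, only bump $i$ can be active at the mode during $J_i$, and no bump is active outside $\bigcup_iJ_i$.

**Step 3: a random walk.** At a point $(y_1,0)$, let $z^+$ be the mode when all signs are positive. If $z_1^+$ is in cell $i\in\mathcal I$, substitution in (8) shows that the mode for general signs is $(z_1^+,\omega_iz_2^+)$, and
$$(1+\lambda s^2)\,z_2^+=s^2a\ell\,b(z_1^+/\ell-i)\operatorname{sech}^2(z_2^+/\ell).$$
If $z_1^+$ is in none of these cells, the mode is $(z_1^+,0)$ for all signs.

Thus $\tilde u_{s,1}(y_1,0)$ does not depend on $\omega$. Define the deterministic curve $\bar y_s=(\bar y_{s,1},0)$ by $\bar y_{s,1}'=\tilde u_{s,1}(\bar y_s)$ and $\bar y_{S,1}=R$. It satisfies (9). Along it, $-\tilde u_{s,2}=\omega_iz_2^+/s$ on $J_i$, and $\tilde u_{s,2}=0$ at all other times.

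We have $0\le z_2^+\le a\ell/\lambda$. By (9), $z_2^+\ge c\ell$ whenever $Rm(s)/\ell-i\in[0.4,0.6]$. So the deterministic numbers
$$c_i=\int_{J_i}\frac{z_2^+}s\,ds$$
satisfy $c_i\asymp\ell^2/R$. Put
$$\Sigma=\sum_ic_i\omega_i,\qquad \varsigma^2=\sum_ic_i^2\asymp\varepsilon\ell^3/R\to\infty .$$
Let $\Sigma(s)=-\int_s^S\tilde u_{t,2}(\bar y_t)\,dt$. Then $\Sigma(S-\varepsilon)=\Sigma$, and $\Sigma^*=\max_J|\Sigma(s)|$ is the largest absolute partial sum of this walk. Now
$$\tilde y_s-\bar y_s=(0,\Sigma(s))-\int_s^S\big[\tilde u_t(\tilde y_t)-\tilde u_t(\bar y_t)\big]dt.$$
Grönwall's inequality gives $|\tilde y_s-\bar y_s|\le C\Sigma^*$ on $J$. Substituting this back gives
$$|\tilde y_{S-\varepsilon,2}-\Sigma|\le C\varepsilon\Sigma^* .$$

By Kolmogorov's maximal inequality, the right side exceeds $\sqrt\varepsilon\,\varsigma$ with probability at most $C\varepsilon$. The $c_i$ are comparable and $|\mathcal I|\to\infty$, so the central limit theorem gives $\mathbb P(|\Sigma|<2\sqrt\varepsilon\,\varsigma)\le C\sqrt\varepsilon+o(1)$. Hence, on an event $\mathcal G$ of probability at least $1-C\sqrt\varepsilon-o(1)$,
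$$|\Sigma|\ge2\sqrt\varepsilon\,\varsigma,\qquad \operatorname{sgn}(\Sigma)\,\tilde y_{S-\varepsilon,2}\ge\sqrt\varepsilon\,\varsigma .$$

**Step 4: the sign decides the gradient.** For $s\le S-\varepsilon$, no bump is active, so $\tilde y$ follows the linear Gaussian flow. On $\mathcal G$, it follows that $\operatorname{sgn}(\Sigma)\,z_{s,2}(\tilde y_s)\ge c\sqrt\varepsilon\,\varsigma$ at all these times. Choose
$$\varphi(y)=f_p(y_1/R)\tanh(y_2/\sqrt\varsigma).$$
This function does not depend on $\omega$, and its first two derivatives tend to zero. By Step 2, uniformly on $\mathcal G$ and for $s\le S-\varepsilon$,
$$\mathbb E\big|\varphi(Y)-\operatorname{sgn}(\Sigma)\,\phi_p(s)\big|\to0,$$
where the expectation is over the clock posterior. Proposition 4.1(c) and Lemma B.2 give
$$\angle\big(g,\mathbf e(\operatorname{sgn}(\Sigma)\,p\Theta)\big)\le C\varepsilon\qquad\text{on }\mathcal G .$$

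**Step 5: the sign is hidden.** Lemma D.1 applies with $r=C\ell$, since $\sqrt{\log(1/\delta)}\le R^{1/3}=o(\ell)$. Each slab meets at most $C$ cells, and the query alone determines which ones. Reveal their signs to the algorithm, and write $\Sigma=\Sigma_{\rm seen}+\Sigma_{\rm unseen}$ at termination.

Each newly revealed sign is uniform given the past. So $\Sigma_{\rm seen}$ is the final value of a martingale with at most $CN$ increments, and
$$\mathbb E\,\Sigma_{\rm seen}^2\le CN\max_ic_i^2=O(N/|\mathcal I|)\,\varsigma^2=o(\varsigma^2).$$
Given the revealed signs and the algorithm's randomness, $\Sigma_{\rm unseen}$ is symmetric. Its sign, with ties broken by a fair coin, is therefore uniform and independent of the output. On $\mathcal G$, it equals $\operatorname{sgn}\Sigma$ except with probability $o(1)$.

By (7), the expected error averaged over $\omega$ is at least $p\Theta-C\sqrt\varepsilon-o(1)$. Some fixed $\omega$ attains this bound. Let $\varepsilon\to0$. ∎

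### D.4 The upper bounds

Let $\hat u$ and $\hat A$ be the oracle's estimates of $u$ and $A$. They have error at most $\delta$. Fix $s_*>0$, and let $C'$ depend also on $s_*$ and on the constant in $d=O(R^2)$. By Lemma B.1, $|x_s|\le C'R$, and the functions $s\mapsto u_s(x_s)$ and $s\mapsto A_s(x_s)$ are $C'R$-Lipschitz on $[s_*,S]$.

Both algorithms use a uniform grid of step $h$. They produce one matrix $\hat A^j$ per interval, and return the last vector of the recursion $\hat w_j=(I-h\hat A^j)\hat w_{j-1}$, $\hat w_0=v$. Write $E_j=x^j-x_{s_j}$.

**Deterministic algorithm.** Use $N$ Euler steps and $\hat A^j=\hat A_{s_j}(x^j)$. While $s_{j-1}\ge s_*$,
$$|E_{j-1}|\le(1+Ch)|E_j|+C'Rh^2+h\delta .$$
So $|E_j|\le C'(Rh+\delta)$, and $\|\hat A^j-A_s(x_s)\|\le C'(Rh+\delta)$ on the $j$th interval. The remaining intervals have total length at most $s_*+h$. By (4) and (5),
$$\angle(\hat g,g)\le C'(Rh+\delta)+C(s_*+h). \tag{10}$$
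If $N/R\to\infty$, let $R\to\infty$ and then $s_*\to0$. The error tends to zero.

**Randomized algorithm.** Use $\lfloor N/2\rfloor$ steps, and draw independent uniform times $t_j\in(s_{j-1},s_j)$. Set
$$\tilde x^j=x^j-(s_j-t_j)\hat u_{s_j}(x^j),\qquad x^{j-1}=x^j-h\,\hat u_{t_j}(\tilde x^j),\qquad \hat A^j=\hat A_{t_j}(\tilde x^j).$$
While $s_{j-1}\ge s_*$, we have $|\tilde x^j-x_{t_j}|\le C'(|E_j|+Rh^2+\delta)$. Therefore
$$|E_{j-1}-E_j-U_j|\le C'h(|E_j|+Rh^2+\delta),\qquad U_j=\int_{s_{j-1}}^{s_j}u_s(x_s)\,ds-h\,u_{t_j}(x_{t_j}).$$
The $U_j$ are independent, centred and bounded by $C'Rh^2$. Their partial sums thus have $L^2$ norm at most $C'Rh^{3/2}$. The discrete Grönwall inequality gives $\mathbb E|E_j|\le C'(Rh^{3/2}+\delta)$. By Lemma B.1,
$$\mathbb E\|\hat A^j-A_{t_j}(x_{t_j})\|\le C'(Rh^{3/2}+\delta).$$

For the adjoint, put $E_j'=\hat w_j-w(s_j)$ and
$$U_j'=\int_{s_{j-1}}^{s_j}A_s(x_s)w(s)\,ds-h\,A_{t_j}(x_{t_j})w(t_j).$$
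The $U_j'$ are independent, centred and bounded by $Ch$. On every interval,
$$|E_j'-E_{j-1}'-U_j'|\le Ch\big(|E_{j-1}'|+h+\|\hat A^j-A_{t_j}(x_{t_j})\|\big).$$
Summing and applying the discrete Grönwall inequality again gives
$$\mathbb E\,\angle(\hat g,g)\le C'(Rh^{3/2}+\delta)+C(\sqrt h+s_*).$$
If $N/R^{2/3}\to\infty$, let $R\to\infty$ and then $s_*\to0$. This completes the proof of Theorem 6.1. ∎

### D.5 Proof of Corollary 6.2

Fix $t$ close to $1$, so that $S=(1-t)/t$ and $\Theta\le\pi/2$. The scheme makes a fixed number of queries at fixed positive noise levels. A stage at time $1$ needs no query, because the velocity there is $\mathbb E[X-Z\mid X=x]=x$.

By Lemma B.1, the velocities and their Jacobians at these levels are globally Lipschitz, uniformly over $\mathcal Q_d$. Oracle errors of size $\delta$ therefore change the backpropagated gradient by $O(\delta)$, uniformly in $q$ and $x$.

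Apply Theorem 6.1 with $\delta=1/R$ and $R\to\infty$. The perturbed gradient makes an angle at least $\Theta-o(1)$ with $g$ on some input, and $|g|\ge e^{-LS^2/2}$. So the worst-case norm error of the exact scheme is at least $e^{-LS^2/2}\sin\Theta$. Returning to the original variable multiplies this by $1/t$. Finally, $\Theta=\frac14(L-\mu)S^2+O(S^4)$. ∎

## E Limitations

Our results concern the direction of one guidance gradient. They do not compare the final samples of complete guidance algorithms, and they do not predict performance on a particular dataset.

The hard targets depend on the grid or algorithm. The states used in Theorems 5.1 and 6.1 are aligned with a special direction of the target. Theorem 5.3 treats typical states, but only for uniform Euler grids, and we do not determine the minimax complexity at typical states.

Theorem 6.1 requires a positive oracle error, although it may be superpolynomially small. The results of Section 5 and Corollary 6.2 use exact evaluations. The upper bounds of Theorem 5.1 also hold in dimension two, where we do not know whether they are sharp.
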